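# An Integral Test and a Law of the Iterated Logarithm for the Directional Stability of Optimal Solutions of Convex Programs

Claude

*Autonomous unpublished manuscript*

**Abstract:** We minimize a lower semicontinuous convex function on a Hilbert space under a linear equality constraint. The right-hand side moves along an open segment on which the optimal value is finite. For continuous objectives and surjective constraints, Hilout bounded the directional Lipschitz constant of the solution under super-quadratic and sub-quadratic growth conditions. That bound can be infinite. Under the same hypotheses we determine all possible rates of the solution.

We then remove the sub-quadratic condition. Under uniform super-quadratic growth the solution is locally an $H^1$ path, and every feasible $H^1$ path arises in this way. A convex growth function $\omega$, prescribed on the feasible set only, forces directional Lipschitz behaviour at almost every point of growth, for all programs, if and only if $\int_0^1 r\,dr/\omega(r)<\infty$. Quadratic growth just fails this test. Its optimal almost everywhere modulus is $\tau\sqrt{\log(1/\tau)\log\log\log(1/\tau)}$. The Mossolov problem serves as an example.

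**Keywords:** Nonsmooth convex optimization, directional stability, growth condition, value function, law of the iterated logarithm.

## 1. Introduction

Hilout [7], extending work of Janin and Gauvin [8] to Hilbert spaces, estimated how fast the solution of a nonsmooth convex program moves when its equality constraint is perturbed in a fixed direction. The estimate rests on two growth conditions. We find the exact behaviour of the solution under both conditions, under the first alone, and under growth on the feasible set only.

Let $H$ and $W$ be real Hilbert spaces, $f:H\to\mathbb R\cup\{+\infty\}$ a proper lower semicontinuous convex function, and $A:H\to W$ a bounded linear operator. Fix $y_0\in W$ and $h\in W\setminus\{0\}$. For real $t$ we study the problem

$$\text{Minimize } f(x)\ \text{ subject to } Ax=y_0+th. \tag{1}$$

Its value is $\varphi(t)$ and its solution set is $S(t)$. Throughout, $I$ is an open interval on which $\varphi$ is finite. Since $\varphi$ is convex, almost every $t\in I$ admits an expansion
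$$\varphi(t+\tau)=\varphi(t)+\varphi'(t)\tau+\tfrac12\varphi''(t)\tau^2+o(\tau^2),$$
and we then say that $\varphi''(t)$ exists. One-sided directional derivatives are written $Df(x,u)$ and $D\varphi(t,\tau)$.

A *growth function* is a convex function $\omega:[0,\infty[\to[0,\infty[$ vanishing exactly at $0$. Its inverse $\theta=\omega^{-1}$ is concave and increasing. The following conditions concern a point $t\in I$ and some $x(t)\in S(t)$. Their positive constants $\rho,R,c,\delta$ may depend on $t$.

**H1** (super-quadratic growth): for all $x\in H$,
$$f(x)\ge f(x(t))+Df(x(t),x-x(t))+\tfrac\rho2|x-x(t)|^2 .$$

**H2** (sub-quadratic growth): for all $x\in H$,
$$f(x)\le f(x(t))+Df(x(t),x-x(t))+\tfrac R2|x-x(t)|^2 .$$

**G($\omega$)** (growth on the feasible set): whenever $Ax=y_0+th$ and $|x-x(t)|\le\delta$,
$$f(x)\ge f(x(t))+c\,\omega(|x-x(t)|).$$

**H0** (the usual second-order growth condition): G($\omega$) holds with $\omega(r)=r^2/2$ and $c=\rho$.

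Condition H1 implies H0. When $S(t)=\{x(t)\}$, put
$$\Delta(t,\tau)=\sup\{|x-x(t)| : x\in S(t+\tau)\}.$$
The solution is *directionally Lipschitzian* at $t$ if $\Delta(t,\tau)=O(\tau)$ as $\tau\searrow0$. It is *differentiable* at $t$ if, for some $\dot x(t)\in H$,
$$\sup_{x\in S(t+\tau)}|x-x(t)-\tau\dot x(t)|=o(|\tau|)\qquad(\tau\to0).$$
"Almost every point of a set" means every point of it outside a Lebesgue null set. The set itself need not be measurable.

We recall the main result of [7], its Theorem 3.2. Let $f$ be finite and continuous, let $A$ be onto, and let H1 and H2 hold at $t=0$, with $x_0=x(0)$. Put $A^\sharp=A^*(AA^*)^{-1}$, and let $P$ be the orthogonal projection onto $\ker A$. Choose $\sigma_0\in\partial f(x_0)$ with $(\sigma_0,A^\sharp h)=\varphi'_+(0)$, taken in $A^*(W)$ as in [7, Lemma 2.1]. Then

$$\limsup_{t\searrow0}\frac{\Delta(0,t)}t\le\Big(\frac R\rho\Big)^{1/2}(1+C^2)^{1/2}\|A^\sharp\|\,|h|,\qquad C=\sup_{\sigma\in\Sigma}\frac{|\sigma-\sigma_0|}{|P(\sigma-\sigma_0)|}. \tag{2}$$

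Here $\Sigma=\{\sigma\in\partial f(x_0):(\sigma,A^\sharp h)>\varphi'_+(0)\}$, and $C=0$ if $\Sigma$ is empty.

Theorem 3.1 below contains (2) and also covers the case $C=\infty$. Theorem 3.2 dispenses with H2. Our main results, Theorems 3.3 and 3.4, use neither H1 nor H2. Without H2, the pointwise conclusions hold at almost every point of growth on each line, and we show that exceptional points do occur.

## 2. Second-order results

We first relate the solutions to the second-order behaviour of $\varphi$.

**Lemma 2.1.** *If H1 holds at $t$, then for $t+\tau\in I$ and $x\in S(t+\tau)$,*
$$\tfrac\rho2|x-x(t)|^2\le\varphi(t+\tau)-\varphi(t)-D\varphi(t,\tau).$$

*Proof.* If $Au=\tau h$, then $f(x(t)+\lambda u)\ge\varphi(t+\lambda\tau)$, with equality at $\lambda=0$. Hence
$$Df(x(t),u)\ge D\varphi(t,\tau). \tag{3}$$
Insert this in H1 with $u=x-x(t)$. ∎

Under G($\omega$) we control instead the distance from $x(t)$ to a chord. A *chord over* $[a,b]\subset I$ is an affine map $\ell:\mathbb R\to H$ with $\ell(a)\in S(a)$ and $\ell(b)\in S(b)$. For $K,\eta>0$, let $E(K,\eta)$ be the set of $t\in I$ such that $S(t)$ is a single point $x(t)$ and

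$$|x(t)-\ell(t)|\le\theta\big(K(t-a)(b-t)\big) \tag{4}$$

for every chord $\ell$ over every $[a,b]\subset I$ with $a<t<b$ and $b-a\le\eta$.

**Lemma 2.2.** *Let G($\omega$) hold at $t$.*

*i) Then $S(t)=\{x(t)\}$, and $S(s)\ne\emptyset$ for all $s\in I$.*

*ii) If $\varphi''(t)$ exists and $K>\varphi''(t)/(2c)$, then $t\in E(K,\eta)$ for all small $\eta$.*

*Proof.* By convexity, every $z$ feasible at $t$ with $|z-x(t)|\ge\delta$ satisfies
$$f(z)-\varphi(t)\ge c\,\omega(\delta)\,|z-x(t)|/\delta. \tag{5}$$

i) Uniqueness follows from G($\omega$) and (5). Given $s\in I$, write $t=\lambda s+(1-\lambda)s'$ with $s'\in I$ and $0<\lambda<1$. Take $x'$ feasible at $s'$ with $f(x')<\infty$. If $(x_j)$ is a minimizing sequence at $s$, the points $\lambda x_j+(1-\lambda)x'$ are feasible at $t$, and $f$ is bounded above on them. By (5), $(x_j)$ is bounded. Any weak cluster point belongs to $S(s)$.

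ii) For $s$ near $t$ we have $\varphi(s)\le\varphi(t)+\varphi'(t)(s-t)+cK(s-t)^2$. The point $\ell(t)$ is feasible at $t$, and for small $b-a$,
$$f(\ell(t))\le\frac{b-t}{b-a}\varphi(a)+\frac{t-a}{b-a}\varphi(b)\le\varphi(t)+cK(t-a)(b-t).$$
If also $K(b-a)^2<\omega(\delta)$, then (5) forces $|\ell(t)-x(t)|<\delta$. Now G($\omega$) gives (4). ∎

The next lemma replaces difference quotients by a martingale of dyadic slopes. This device comes from the theory of Zygmund functions; see Makarov [10] and Anderson and Pitt [1]. We need a version in which (4) is known only on a subset and $S$ may be multivalued elsewhere.

**Lemma 2.3.** *Suppose that $S(s)\neq\emptyset$ for all $s\in I$. Put $E=E(K,\eta)$ and $\varepsilon_n=2^n\theta(K4^{-n})$. Let $J_*\subset I$ be a closed dyadic interval of length at most $1$, with normalized Lebesgue measure. There is an $H$-valued martingale $(M_n)$ on $J_*$ with*
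$$M_0=0,\qquad |M_n-M_{n-1}|\le4\varepsilon_n,$$
*and with the following property. For almost every $t\in E\cap J_*$ there is $z(t)\in H$ such that, for all large $n$,*

$$\Big|\frac{x-x(t)}\tau-z(t)-M_n(t)\Big|\le48\,\varepsilon_n\quad\text{if } 2^{-n-1}<|\tau|\le2^{-n},\ x\in S(t+\tau). \tag{6}$$

*Proof.* **Step 1.** Call $J=[a,b]\subset I$ *good* if $b-a\le\eta$ and $E$ meets the interior of each of the four quarters of $J$. Let $J$ be good, of length $2^{1-n}$, and let $\ell$ be a chord over $J$. We claim that

$$|x-\ell(s)|\le8\,\frac{\max(s-a,b-s)}{b-a}\,2^{-n}\varepsilon_n\qquad(s\in J,\ x\in S(s)). \tag{7}$$

By symmetry, assume $s\ge(a+b)/2$. Choose $t'\in E$ interior to the second quarter. Let $\ell_1$ be the chord over $[a,s]$ joining $\ell(a)$ to $x$. Applying (4) at $t'$ to both chords gives
$$|\ell_1(t')-\ell(t')|\le2\theta(K4^{-n})=2\cdot2^{-n}\varepsilon_n.$$
The affine map $\ell_1-\ell$ vanishes at $a$, and $t'-a\ge(b-a)/4$. Evaluating this map at $s$ proves (7).

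**Step 2.** Select $\bar x(s)\in S(s)$ at each dyadic point of $J_*$, and write $|J_*|=2^{-n_0}$. For $n\ge n_0$ and nondyadic $t\in J_*$, let $J_n(t)=[a,b]$ be the dyadic interval of length $2^{-n}$ containing $t$. Set
$$m_n(t)=2^n(\bar x(b)-\bar x(a)).$$
For $n>n_0$, the difference $d_n=m_n-m_{n-1}$ takes the opposite values
$$\pm2^n\Big(\bar x\big(\tfrac{a+b}2\big)-\tfrac12\big(\bar x(a)+\bar x(b)\big)\Big)$$
on the two halves of each dyadic interval $[a,b]\subset J_*$ of length $2^{1-n}$. Therefore
$$M_n=\sum_{n_0<k\le n}d_k\,\mathbf 1_{\{|d_k|\le4\varepsilon_k\}}$$
is a martingale with the required bounds.

**Step 3.** Almost every $t\in E\cap J_*$ is nondyadic and is a Lebesgue density point of the closure $\overline E$. Fix such a point. All sufficiently short intervals containing it are good. By (7) at midpoints, $|d_n(t)|\le4\varepsilon_n$ for large $n$. Thus $m_n(t)-M_n(t)$ is eventually a constant $z(t)$.

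The interval $[t-2^{-n},t+2^{-n}]$ contains $t+\tau$ and $J_n(t)$. Let $\ell'$ be the slope of a chord over it. For large $n$, (7) gives
$$\Big|\frac{x-x(t)}\tau-\ell'\Big|\le32\varepsilon_n,\qquad|m_n(t)-\ell'|\le16\varepsilon_n .$$
These two inequalities prove (6). ∎

**Lemma 2.4.** *Put $r_n=\theta(4^{-n})$ for $n\ge0$. There are numbers $a_k\ge0$ such that*

$$r_n=\sum_{k\ge0}a_k\min(1,4^{k-n})\qquad(n\ge0). \tag{8}$$

*The quantities $\int_0^1r\,dr/\omega(r)$, $\sum4^nr_n^2$ and $\sum4^ka_k^2$ are all finite or all infinite.*

*Proof.* Let $\theta_1$ be the piecewise affine interpolant of $\theta$ at the nodes $4^{-k}$, with $\theta_1(0)=0$. Its slopes $p_k$ on $[4^{-k-1},4^{-k}]$ are positive and nondecreasing in $k$. Put $p_{-1}=0$ and $a_k=4^{-k}(p_k-p_{k-1})$. Integrating $\theta_1'$ gives $\theta_1(s)=\sum a_k\min(1,4^ks)$ on $[0,1]$, and (8) follows.

By Tonelli's theorem,
$$\sum_{n\ge0}4^nr_n^2=\int_0^{r_0}2r\sum_{n\ge0:\ 4^n\le1/\omega(r)}4^n\,dr .$$
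The inner sum lies between $1/(4\omega(r))$ and $4/(3\omega(r))$. This compares the first two quantities.

Finally, (8) reads $2^nr_n=\sum_k2^{-|n-k|}\,2^ka_k$. Positivity and Young's inequality give
$$\|(2^ka_k)\|_{\ell^2}\le\|(2^nr_n)\|_{\ell^2}\le3\|(2^ka_k)\|_{\ell^2}.\qquad∎$$

The last lemma constructs convex functions whose minimizers follow a lacunary series. A related effect, convexity up to equivalence around a non-Lipschitz graph, underlies the twisted sums of Kalton and Peck [9].

**Lemma 2.5.** *Let $X$ be a Hilbert space, and let $e_k:\mathbb R\to X$ be $C^2$ maps with $|e_k|\le1$ and $|e_k''|\le1$. With $a_k$ as in Lemma 2.4, put*
$$\psi(t)=\sum_{k\ge0}a_ke_k(2^kt).$$
*Take $H=\mathbb R\times X$, $W=\mathbb R$, $A(t,\xi)=t$, $y_0=0$ and $h=1$. There is a continuous convex $f:H\to\mathbb R$ such that, at every $t\in\mathbb R$,*
$$\varphi(t)=t^2/2,\qquad S(t)=\{(t,\psi(t)/3)\},$$
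*and G($\omega$) holds with $c=1/4$ and $\delta=r_0$.*

*Proof.* Let $\psi_n$ be the sum over $k<n$. By (8),
$$|\psi-\psi_n|\le r_n,\qquad|\psi_n''|\le4^nr_n,\qquad|\psi_n|\le r_0. \tag{9}$$
Define
$$f(t,\xi)=\frac{t^2}2+\sup_{n\ge0}4^{-n}\Big(\frac{|3\xi-\psi_n(t)|}{r_n}-1\Big)^+ .$$
This is the supremum of $t^2/2$ and of the functions
$$\frac{t^2}2+\frac{4^{-n}}{r_n}\big(e,3\xi-\psi_n(t)\big)-4^{-n},\qquad n\ge0,\ |e|\le1.$$
Each is convex by (9). Since $r_n\ge4^{-n}r_0$, the convex function $f$ is bounded on bounded sets, hence continuous.

We have $f\ge t^2/2$, with equality at $\xi=\psi(t)/3$ by (9). Suppose that $d=|\xi-\psi(t)/3|$ lies in $]0,r_0]$, and choose $n\ge1$ with $r_n\le d\le r_{n-1}$. Then $|3\xi-\psi_n(t)|\ge2r_n$, so
$$f(t,\xi)-t^2/2\ge4^{-n}=\omega(r_{n-1})/4\ge\omega(d)/4.\qquad∎$$

## 3. Lipschitz type stability

We begin under the hypotheses of [7]. Write $w=Df(x_0,\cdot)$. The *linearized problem* is to minimize $w(u)$ subject to $Au=h$. Let $d(h)$ be the least norm of its solutions, with $d(h)=\infty$ if there are none.

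Call $g:\,]0,1]\to\,]0,\infty[$ an *admissible rate* if $g$ is nondecreasing, $g(t)/t$ is nonincreasing, and
$$\int_0^1\Big(\frac{g(t)}t\Big)^2dt<\infty .$$

**Theorem 3.1.** *Let $f$ be finite and continuous, let $A$ be onto, and let H1 and H2 hold at $t=0$. Let $u(t)$ minimize $w(u)+\frac R2|u|^2$ subject to $Au=th$, and put $g(t)=|u(t)|$.*

*i) The function $g$ is an admissible rate, $g(t)/t\to d(h)$ as $t\searrow0$, and*
$$\tfrac12\,g(t)\le|x-x_0|\le\tfrac{2R}\rho\,g(t)\qquad(t>0,\ x\in S(t)).$$

*ii) The solution is directionally Lipschitzian at $0$ if and only if $d(h)<\infty$. Moreover,*
$$\Delta(0,t)\le(R/\rho)^{1/2}\,d(h)\,t\quad(t>0),\qquad d(h)\le(1+C^2)^{1/2}|A^\sharp h| .$$

*iii) Conversely, let $g$ be any admissible rate. There is a program on $\mathbb R^2$ satisfying these hypotheses with $\rho=R=1$ and $x_0=0$, whose solution is $(t,g(t))$ for $0<t\le1$.*

Since $g(t)\ge g(1)t$, the possible orders of $|x-x_0|$ are exactly the admissible rates. For example, $t^\gamma$ occurs if and only if $1/2<\gamma\le1$.

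*Proof.* i) Put $z=x-x_0$, $u=u(t)$ and $\kappa=R/\rho\ge1$. Since $f(x)\le f(x_0+u)$, H1 and H2 give
$$w(z)+\tfrac\rho2|z|^2\le w(u)+\tfrac R2|u|^2 . \tag{10}$$
The optimality of $u$ gives $w(z)\ge w(u)-R(u,z-u)$. Together these yield
$$|z-\kappa u|^2\le(\kappa^2-\kappa)|u|^2 .$$
As $\sqrt{\kappa^2-\kappa}\le\kappa-\frac12$, the two-sided bound follows.

By homogeneity, $\zeta(t)=u(t)/t$ minimizes $w+\frac{Rt}2|\cdot|^2$ on $\{Au=h\}$. Adding the optimality inequalities at $s$ and $t$ gives $(u(t)-u(s),\zeta(t)-\zeta(s))\le0$. By Cauchy–Schwarz,
$$\big(g(t)-g(s)\big)\Big(\frac{g(t)}t-\frac{g(s)}s\Big)\le0 .$$
This implies both monotonicity properties.

The minimum value $\nu(t)=w(\zeta(t))+\frac{Rt}2|\zeta(t)|^2$ is concave in $t>0$ and has $\frac R2|\zeta(t)|^2$ as a supergradient. By (3), $\nu\ge\varphi'_+(0)$. Hence
$$\frac R2\int_0^1\Big(\frac{g(t)}t\Big)^2dt\le\nu(1)-\varphi'_+(0)<\infty .$$

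If $\bar u$ solves the linearized problem, then $|\zeta(t)|\le|\bar u|$. If $\zeta(t)$ stays bounded as $t\searrow0$, its weak cluster points solve the linearized problem. These two facts show that $|\zeta(t)|\to d(h)$.

ii) The equivalence follows from i). Let $\bar u$ be the least norm solution of the linearized problem. Inequality (10) also holds with $t\bar u$ in place of $u$, and $w(z)\ge w(t\bar u)$. This gives the first estimate.

For the second, assume $C<\infty$ and put $a=A^\sharp h$. Since $P\sigma_0=0$, every $\sigma\in\partial f(x_0)$ satisfies
$$(\sigma,a)-\varphi'_+(0)=(\sigma-\sigma_0,a)\le C|a|\,|P\sigma| .$$
Apply the minimax theorem to $(\sigma,a+n)$ on the weakly compact convex sets $\partial f(x_0)$ and $\{n\in\ker A:|n|\le C|a|\}$. It provides such an $n$ with $w(a+n)\le\varphi'_+(0)$. By (3), $a+n$ solves the linearized problem. Since $a\perp n$, the estimate follows.

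iii) Put $q(t)=g(t)/t$. For $s<t$ we have $0\le g(t)-g(s)\le(t-s)q(s)$. So $g$ is locally Lipschitz and $0\le g'\le q$ almost everywhere. Thus $p(s)=\int_0^sg'q$ is finite, and $p(s)$ and $g(s)$ tend to $0$ with $s$. The function
$$w(x_1,x_2)=\sup_{0<s\le1}\{p(s)x_1-g(s)x_2\}$$
is therefore finite, sublinear and nonnegative. Take $f=w+\frac12|\cdot|^2$, $Ax=x_1$, $y_0=0$ and $h=1$. Then $x_0=0$, and H1 and H2 hold with $\rho=R=1$.

At $(t,g(t))$ the expression in braces has derivative $tg'(s)(q(s)-q(t))$ in $s$, so it is largest at $s=t$. Consequently
$$f(t,x_2)\ge p(t)t-g(t)x_2+\tfrac12(t^2+x_2^2),$$
with equality at $x_2=g(t)$. This point is the unique minimizer of the right-hand side. ∎

The upper estimate in ii) is essentially that of [7, 8], and the role of the linearized problem is classical [4, Chapter 4]. What Theorem 3.1 adds is the complete list of rates. We now drop H2.

**Theorem 3.2.**

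*i) At almost every $t\in I$ at which H1 holds, the solution is differentiable and $\rho|\dot x(t)|^2\le\varphi''(t)$.*

*ii) If H1 holds with the same $\rho$ at all points of $[a,b]\subset I$, then $x(\cdot)\in H^1(a,b;H)$ and*
$$\rho\int_a^b|\dot x(t)|^2dt\le\varphi'_-(b)-\varphi'_+(a).$$

*iii) Conversely, let $x(\cdot)\in H^1(0,1;H)$ satisfy $Ax(t)=y_0+th$ on $[0,1]$. There is a continuous $f$, with $f-\frac12|\cdot|^2$ convex, such that $S(t)=\{x(t)\}$ on $[0,1]$. In particular, H1 holds there with $\rho=1$.*

*Proof.* i) Where H1 holds and $\varphi''(t)$ exists, Lemma 2.1 gives
$$\limsup_{\tau\to0}\Delta(t,\tau)/|\tau|\le(\varphi''(t)/\rho)^{1/2}.$$
We conclude by Stepanov's argument. These points are covered by countably many sets $E$ with the following property: for some integer $j$, the diameter of $E$ is less than $1/j$, and $\Delta(t,\tau)\le j|\tau|$ for $t\in E$ and $|\tau|\le1/j$.

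The restriction of $x(\cdot)$ to $E$ has a $j$-Lipschitz extension $\tilde x:\mathbb R\to H$, which is differentiable almost everywhere. If $t\in E$ is a density point of $\overline E$, then for $x\in S(s)$ and $s\to t$,
$$|x-\tilde x(s)|\le2j\operatorname{dist}(s,E)=o(|s-t|).$$
So the solution is differentiable at almost every point of $E$.

ii) For $a\le s<t\le b$, apply Lemma 2.1 at $s$ and at $t$, and add:
$$\rho\,\frac{|x(t)-x(s)|^2}{t-s}\le\varphi'_-(t)-\varphi'_+(s).$$
In particular $x(\cdot)$ is continuous. Summing over a partition, as in F. Riesz's criterion, shows that every piecewise affine interpolant of $x(\cdot)$ satisfies the asserted bound. As the mesh tends to $0$, the interpolants converge to $x(\cdot)$ uniformly, hence weakly in $H^1$. The bound passes to the limit.

iii) Let $\mu$ be the uncentered Hardy–Littlewood maximal function of $|\dot x|\mathbf 1_{[0,1]}$. By the maximal theorem, $\mu\in L^2$. Put $\Phi(t)=\int_0^t(t-r)\mu(r)^2dr$. For $r$ between $s$ and $t$ we have $\mu(r)\ge|x(s)-x(t)|/|s-t|$. Hence
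$$\Phi(s)-\Phi(t)-\Phi'(t)(s-t)=\int_t^s(s-r)\mu(r)^2dr\ge\tfrac12|x(s)-x(t)|^2 . \tag{11}$$
With $\lambda(x)=(Ax-y_0,h)/|h|^2$, define
$$f(x)=\sup_{0\le t\le1}\Big\{\Phi(t)+\Phi'(t)(\lambda(x)-t)+\tfrac12|x-x(t)|^2\Big\}.$$
Then $f-\frac12|\cdot|^2$ is a supremum of affine functions with bounded coefficients, so it is convex and continuous. By (11), $f(x(s))=\Phi(s)$. If $x$ is feasible at $s$, the choice $t=s$ gives $f(x)\ge\Phi(s)+\frac12|x-x(s)|^2$. ∎

The inequality in ii) is an equality for $f=\frac\rho2|\cdot|^2$.

The exceptional set in i) can contain any null set $N\subset\,]0,1[$. To see this, choose open sets $U_j\supset N$ of measure at most $4^{-j}$, and apply iii) in $\mathbb R^2$ to
$$x(t)=\Big(t,\int_0^t\sum_j\mathbf 1_{U_j}\Big).$$
The difference quotients of this path tend to infinity in norm at each point of $N$.

Lipschitz estimates for solutions go back to Aubin [2] for convex problems and to Gauvin and Janin [5] for directional perturbations of smooth programs. Under second-order growth on the feasible set, the standard general estimate is Hölder continuity of order $1/2$; see Bonnans and Shapiro [4, Proposition 4.41] and Gfrerer and Klatte [6]. In finite dimension, Nghia and Pham [13] characterize isolated calmness for structured convex problems. Benko and Rockafellar [3] derive continuity in the parameter from strong variational sufficiency, and show that even strong convexity does not give Lipschitz continuity. Mignot's theorem on monotone operators [11] gives differentiability for almost every pair formed by a linear perturbation of $f$ and a right-hand side, again in finite dimension. It gives no information for a prescribed objective on a prescribed line.

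The next two theorems settle the almost everywhere behaviour in that situation. To our knowledge they are new even for $H=\mathbb R^2$. Their counterparts in real analysis are the differentiability criterion of Stein and Zygmund [16] and the law of the iterated logarithm for Zygmund functions [1, 10].

**Theorem 3.3.** *Let $\omega$ be a growth function.*

*i) If $\int_0^1r\,dr/\omega(r)<\infty$, then for every problem (1) the solution is differentiable, and hence directionally Lipschitzian, at almost every $t\in I$ at which G($\omega$) holds.*

*ii) If $\int_0^1r\,dr/\omega(r)=\infty$, there are problems (1), with $f$ finite and continuous and $\varphi(t)=t^2/2$, that satisfy G($\omega$) at every $t\in\mathbb R$ with fixed constants and behave as follows:*

- *in one with $H=\mathbb R^2$, the solution is directionally Lipschitzian only on a null set;*
- *in one with $H=\mathbb R\times\ell^2$, it is directionally Lipschitzian at no point.*

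*Proof.* i) We may assume that G($\omega$) holds somewhere, so that $S$ is nonempty on $I$. By Lemma 2.2, it suffices to treat almost every point of $E(K,\eta)\cap J_*$ for rational $K,\eta>0$ and dyadic $J_*\subset I$.

By concavity of $\theta$, we have $\varepsilon_n\le\max(1,K)2^nr_n$. So $\sum\varepsilon_n^2<\infty$ by Lemma 2.4. The martingale of Lemma 2.3 has orthogonal increments and is therefore bounded in $L^2(J_*;H)$. Hence it converges almost everywhere. Since $\varepsilon_n\to0$, (6) gives differentiability, with $\dot x(t)=z(t)+\lim M_n(t)$.

ii) By Lemma 2.4, $\sum4^ka_k^2=\infty$. We apply Lemma 2.5 twice.

First take $X=\mathbb R$ and $e_k=\sin$. Suppose that the right difference quotients of $\psi$ are bounded at each point of a set of positive measure. Three classical theorems then give a contradiction.

1. By the Denjoy–Young–Saks theorem [15, Chapter IX], $\psi$ has a finite derivative almost everywhere on this set.
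2. By Fatou's theorem [18, Chapter III, §7], the differentiated series $\sum2^ka_k\cos2^kt$ is Abel summable wherever that derivative exists.
3. By Zygmund's theorem [18, Chapter V, §6], a lacunary series that is Abel summable on a set of positive measure has square summable coefficients.

Next take $X=\ell^2$, with an orthonormal family $(u_k,v_k)_{k\ge0}$, and $e_k(t)=u_k\cos t+v_k\sin t$. At every $t$, Fatou's lemma gives
$$\liminf_{\tau\to0}\frac{|\psi(t+\tau)-\psi(t)|^2}{\tau^2}=\liminf_{\tau\to0}\sum_ka_k^2\,\frac{4\sin^2(2^{k-1}\tau)}{\tau^2}\ge\sum_k4^ka_k^2=\infty.\qquad∎$$

Thus a growth function equal to $r^2\log^\gamma(1/r)$ near $0$ suffices exactly when $\gamma>1$.

The words "almost every" cannot be deleted from i) when $\omega(r)=o(r)$. Indeed, for $f(t,\xi)=\max(|t|,\omega(|\xi|))$ and $A(t,\xi)=t$, condition G($\omega$) holds at $0$, while $\Delta(0,\tau)\ge\theta(\tau)$ for $\tau>0$.

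Quadratic growth falls under case ii). So H1 cannot be weakened to H0 in Theorem 3.2. The last theorem measures the loss. For small $\tau>0$ put
$$\Lambda(\tau)=\tau\sqrt{\log(1/\tau)\,\log\log\log(1/\tau)} .$$

**Theorem 3.4.**

*i) For every problem (1), at almost every $t\in I$ at which H0 holds,*
$$\limsup_{\tau\to0}\frac{\Delta(t,\tau)}{\Lambda(|\tau|)}\le7\Big(\frac{\varphi''(t)}\rho\Big)^{1/2},$$
*where $\rho$ is any constant for which H0 holds at $t$.*

*ii) There is a problem (1) on $\mathbb R^2$, with $f$ finite and $\varphi(t)=t^2/2$, such that H0 holds at every $t$ with $\rho=1/2$ and*
$$\limsup_{\tau\searrow0}\frac{\Delta(t,\tau)}{\Lambda(\tau)}\ge\frac19\quad\text{for almost every }t .$$

*Proof.* i) Take $\omega(r)=r^2/2$. As before, we may assume that $S$ is nonempty on $I$. Fix rational $K,\eta>0$ and a dyadic interval $J_*$. In Lemma 2.3 we have $\varepsilon_n=\sqrt{2K}$, so the increments of $M_n$ are bounded by $L=4\sqrt{2K}$.

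For a Hilbert-valued martingale starting at $0$ with increments bounded by $L$, Pinelis's inequality [14, Theorem 3.5] states that
$$\mathbb P\Big(\max_{k\le n}|M_k|\ge\lambda\Big)\le2\exp\Big(-\frac{\lambda^2}{2nL^2}\Big).$$
Fix $q>1$, and take $n=\lceil q^j\rceil$ and $\lambda=qL\sqrt{2n\log\log n}$. The resulting bounds are $O(j^{-q^2})$, hence summable in $j$. The Borel–Cantelli lemma, followed by $q\searrow1$ along a sequence, gives
$$\limsup_{n\to\infty}\frac{|M_n|}{\sqrt{2n\log\log n}}\le L\quad\text{almost everywhere.}$$

In (6) we have $n\sim\log(1/|\tau|)/\log2$. So at almost every $t\in E(K,\eta)\cap J_*$,
$$\limsup_{\tau\to0}\frac{\Delta(t,\tau)}{\Lambda(|\tau|)}\le4\sqrt{\frac2{\log2}}\,\sqrt{2K}\le7\sqrt{2K}.$$
Discard these countably many null sets and the points where $\varphi''$ does not exist. At each remaining point satisfying H0, Lemma 2.2 allows every rational $K>\varphi''(t)/(2\rho)$. This proves i).

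ii) Use Lemma 2.5 with $\omega(r)=r^2$, $X=\mathbb R$ and $e_k=\sin$. Then H0 holds with $\rho=1/2$. Here $r_n=2^{-n}$ and $p_k=\frac23\,2^k$, so $2^ka_k=1/3$ for $k\ge1$. By (9) and Taylor's formula,
$$2^n\big(\psi(t+2^{-n})-\psi(t)\big)=\psi_n'(t)+O(1)=\frac13\sum_{k<n}\cos2^kt+O(1).$$
The law of the iterated logarithm for lacunary series [17] gives
$$\limsup_{n\to\infty}\frac{\sum_{k<n}\cos2^kt}{\sqrt{n\log\log n}}=1\quad\text{almost everywhere.}$$
Since $x(t)=(t,\psi(t)/3)$, the upper limit in ii) is at least $1/(9\sqrt{\log2})>1/9$. ∎

The modulus $\Lambda$ therefore cannot be replaced by any function that is $o(\Lambda)$. The constant $7$ is not claimed to be optimal.

## 4. Example

Let $\mathcal O\subset\mathbb R^n$ be a bounded connected Lipschitz domain. Let $\alpha,\beta>0$ and $F\in L^2(\mathcal O)$. The Mossolov problem [12] consists in minimizing
$$J(u)=\frac\alpha2\int_{\mathcal O}|\nabla u|^2+\beta\int_{\mathcal O}|\nabla u|-\int_{\mathcal O}Fu$$
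over $H^1(\mathcal O)$ subject to $Au=y_0+th$. Here $A$ is the trace map onto $W=H^{1/2}(\partial\mathcal O)$. Denote the solution by $u_t$. The case $n=1$ is the example treated in [7].

**Proposition 4.1.** *In every dimension and for all $y_0,h\in W$, the map $t\mapsto u_t$ belongs to $H^1_{\rm loc}(\mathbb R;H^1(\mathcal O))$. In particular, it is differentiable at almost every $t$.*

*Proof.* The case $h=0$ is trivial. Adding $\frac12|Au|_W^2$ to $J$ does not change the solutions. By Friedrichs' inequality, the new objective is strongly convex on $H^1(\mathcal O)$. Thus H1 holds at every $t$ with one constant, and Theorem 3.2 applies. ∎

Exceptional points occur already in dimension one, even where H2 holds.

**Proposition 4.2.** *Let $\mathcal O=\,]0,1[$, $\alpha=\beta=1$ and $F(s)=ks^{k-1}$ with $k>1/2$. Impose $u(0)=0$ and $u(1)=t$. Then $u_0=0$, and there is $c_k>0$ such that*
$$\|u_t'\|_{L^2}=c_k\,t^{\frac{2k+1}{2k+2}}\qquad\Big(0\le t\le\frac k{k+1}\Big).$$

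*Proof.* When $u(0)=0$, integration by parts gives
$$J(u)=\int_0^1\Big(\tfrac12u'^2+|u'|-(1-s^k)u'\Big)ds .$$
For $0\le\lambda\le1$, pointwise minimization shows that $J(u)-\lambda\int_0^1u'$ has the unique minimizer given by $u'(s)=(\lambda-s^k)^+$. This function is therefore $u_t$ for
$$t=\int_0^1(\lambda-s^k)^+ds=\frac k{k+1}\lambda^{1+1/k}.$$
It satisfies $\|u_t'\|_{L^2}^2=\lambda^{2+1/k}\int_0^1(1-s^k)^2ds$. Eliminating $\lambda$ gives the formula. ∎

**Remark.** On $\{u\in H^1:u(0)=0\}$, normed by $\|u'\|_{L^2}$, this example satisfies H1 and H2 at $t=0$ with $\rho=R=1$. For the constant force $F=1$ the solution moves like $t^{3/4}$. The directional Lipschitz stability of the Mossolov problem asserted at the end of [7] therefore does not hold for all data. By Proposition 4.1, it holds at almost every point of every line of boundary data.
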